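# Gap-free Semidefinite Programming with amortized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite projections in the alternating direction method of multipliers (ADMM) can be replaced by an amortized polylogarithmic number of block matrix products per iteration, whatever the spectral gaps and the target accuracy. The resulting method converges to a solution whenever a KKT point exists, has an ergodic $O(1/k)$ rate, and produces a certificate of infeasibility whenever one exists. It reaches accuracy $\epsilon$ with $\tilde O((1+r)/\epsilon)$ matrix-vector products, where $r$ bounds the number of negative eigenvalues of certain averages of the dual slack matrices. Projecting accurately at every iteration leads instead to a gap-free bound of order $\epsilon^{-3/2}$, and we show that the order $\epsilon^{-1}$ is optimal. The method does not need summable projection errors. It only keeps the running sum of the dual slacks bounded below, which it achieves by projecting from dyadic checkpoints with a spectral shift.

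## 1 Introduction

Large semidefinite programs (SDPs) are often solved with ADMM [3]. Most of its running time is spent on the projection $\Pi(A)$ of a symmetric $n\times n$ matrix onto the semidefinite cone. A full eigendecomposition takes $O(n^3)$ operations. When $A$ has only $r\ll n$ positive eigenvalues, one would like to pay about $n^2r$ instead, which is the cost of $r$ matrix-vector products.

Rontsis, Goulart and Nakatsukasa [1] pursued this goal with a warm-started block eigensolver. ADMM converges when the projection errors are summable [4], and they proved that it then also detects infeasibility. They controlled the errors with a bound that involves no spectral gap [2], and observed that one block step per iteration is often enough. Their theory gives gap-free *accuracy*, but does not bound the *cost* of attaining it. Moreover, their implementation leaves out the part of the error caused by positive eigenvalues that the eigensolver has missed.

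There is a real obstacle here. Without a gap, block Krylov methods need about $\epsilon^{-1/2}$ steps for accuracy $\epsilon$ [5]. Even estimating the largest eigenvalue requires that many matrix-vector products [6]. Since ADMM takes $O(1/\epsilon)$ iterations, treating each projection separately gives a total of $\tilde O(r\epsilon^{-3/2})$ products.

Earlier work avoids this overhead by further assumptions, or leaves it inside an oracle. Li, Liu, Wen and Yuan [7] use polynomial filters of low degree, assuming a uniform gap and a subspace angle condition along the trajectory. The analyses in [8, 9] rely on exact partial eigendecompositions, and [9] starts near a solution. The recent method of [10] uses relative tolerances, which still control the sum of the individual projection errors. SketchyCGAL [11] needs no rank parameter but uses $\tilde O(\epsilon^{-5/2})$ products. Under strict complementarity, ADMM and spectral bundle methods can converge linearly near a solution [12, 13], with constants that depend on its conditioning.

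We show that the overhead can be amortized away, with no gap, no complementarity assumption and no warm start. The proof has two ingredients. The first is a convergence theory in which only *sums* of dual slack matrices have to be nearly positive semidefinite. The second is a cheap way to meet this requirement. Subtracting $\delta I$ from a matrix before projecting it creates a gap of size $\delta$, but also an error of size $\delta$. We arrange the projections in a binary tree, so that iterate $k$ inherits only $O(\log k)$ of these errors. Most shifts can then be large, and most projections are cheap.

Several tools are borrowed. Deferring part of an update is the idea behind dual averaging [14] and error feedback [15]. Shrinking a spectrum to keep the rank low appears in Frequent Directions [16]. Dyadic trees are a classical way to store prefix sums [17] and to limit the accumulation of errors [18]. Our eigensolver is the adaptive range finder of [19] with a Chebyshev filter. The energy identity is standard [20], and the limits used to detect infeasibility go back to [21, 22]. To our knowledge, the cumulative accuracy criterion, the checkpointed projection and the resulting complexity bounds are new.

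*Notation used*: $\mathbb S^n$ is the space of symmetric matrices with the trace inner product. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\|\cdot\|$ for the Euclidean norm. The number of positive eigenvalues of $A$ is $\nu(A)$. For a sequence $(y^k)$, we set $\Delta y^k:=y^k-y^{k-1}$ and write $\bar y_J$ for its average over an index set $J$. The symbol $\tilde O$ hides logarithmic factors. Arithmetic is exact throughout.

## 2 Amortized ADMM

Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$, we consider the pair

$$
\begin{array}{ll}\text{minimize}&\langle C,X\rangle\\ \text{subject to}&\mathcal AX=b,\ X\succeq0,\end{array}
\qquad\qquad
\begin{array}{ll}\text{maximize}&b^Ty\\ \text{subject to}&G(y):=C-\mathcal A^*y\succeq0.\end{array}
\tag{$\mathcal P$}
$$

We scale the constraints so that $\|\mathcal AX\|\le\|X\|_F$, and absorb the penalty parameter into $C$. The exact iteration is

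$$
y^k=u^{k-1}+b-\mathcal AX^{k-1},\qquad X^k=\Pi\big(X^{k-1}-G(y^k)\big),\qquad u^k=u^{k-1}+b-\mathcal AX^k. \tag{1}
$$

If an initial Cholesky factorization is used to make $\mathcal A\mathcal A^*=I$, then (1) is the ADMM of [3]. Otherwise it is the linearized variant, which needs no factorization. By a *product* we mean one evaluation of $G(y)v$ or of $\mathcal A(vv^T)$ for a vector $v\in\mathbb R^n$.

We change only the middle step of (1). Each $k\ge1$ has a *checkpoint* $k'<k$. We set $1'=0$, and $k'=k/2$ if $k\geq 2$ is a power of two. For every other $k$, we obtain $k'$ by deleting the lowest nonzero binary digit of $k$. The *window* of $k$ is $I_k:=\{k'+1,\dots,k\}$. Its size is a power of two, written $|I_k|=2^{j_k}$.

Fix $\kappa>0$ with $\kappa\ge\|C\|_2$. The parameters of the method are

$$
L_k=\kappa+\max_{i\le k}\|y^i\|,\qquad \tau_k=\max_{i\le k}\frac{L_i}{\log_2(2i)},\qquad \delta_k=\frac{\tau_k}{5(1+j_k)^2},\qquad \mu_k=\frac{\tau_k}{k(k+1)},
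$$

$$
\theta_k=\tau_k+\sum_{i\le k}\mu_i,\qquad d_k=d_{k'}+\delta_k+\mu_k,\qquad \theta_0=d_0=0 .
$$

They satisfy

$$
\|G(y^i)\|_2\le L_k\ \ (i\le k),\qquad \theta_k\le2\tau_k\le2L_k,\qquad \theta_k-\theta_{k-1}\ge\mu_k. \tag{2}
$$

> **Algorithm 1: Solving $(\mathcal P)$ with amortized ADMM**
>
> 1. **given** a failure probability $\beta\in(0,1)$, set $X^0=W^0=0$ and $u^0=0$
> 2. **for** $k=1,2,\dots$ **do**
> 3. $\quad y^k=u^{k-1}+b-\mathcal AX^{k-1}$
> 4. $\quad B^k=W^{k'}-|I_k|\,G(\bar y_{I_k})$, kept as an operator
> 5. $\quad W^k\approx\Pi(B^k-\delta_kI)$, computed by Algorithm 2 of §5.1 with tolerance $\mu_k$, spectral bounds $\Lambda=|I_k|L_k$ and $\Gamma=kL_k$, and failure probability $\beta/(k(k+1))$
> 6. $\quad X^k=\Pi\big(W^k-(\theta_k-d_k)I\big)$
> 7. $\quad u^k=u^{k-1}+b-\mathcal AX^k$

Line 5 returns a thin eigendecomposition of $W^k$. We will see that $d_k\le\theta_k$, so line 6 only shrinks known eigenvalues.

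Suppose that $(\mathcal P)$ has a KKT point $(X^\star,y^\star)$, that is, a feasible pair with $\langle G(y^\star),X^\star\rangle=0$. Let $p^\star$ be the optimal value and put

$$D:=\kappa+\operatorname{tr}X^\star+\|y^\star\|.$$

We call $X\succeq0$ *$\epsilon$-optimal* if $\|\mathcal AX-b\|\le\epsilon D$ and $|\langle C,X\rangle-p^\star|\le\epsilon D^2$. We call $y$ *$\epsilon$-optimal* if $G(y)\succeq-\epsilon DI$ and $|b^Ty-p^\star|\le\epsilon D^2$.

Let $\mathcal Y_\eta$ be the convex set of $\eta$-optimal $y$ with $\|y\|\le11D$. Let $r(\eta)$ be the maximum, over $y\in\mathcal Y_\eta$, of the number of eigenvalues of $G(y)$ that are at most $\eta D$.

**Theorem 2.1.** *With probability at least $1-\beta$, Algorithm 1 has the following properties for all $K\ge1$. Here $\ell:=\log_2(2nK/\beta)$, and the implied constants are absolute.*

*(i) If a KKT point exists, then $(X^k,y^k)$ converges to a KKT point. Moreover $\|y^k\|\le11D$, and the averages of $X^1,\dots,X^K$ and of $y^1,\dots,y^K$ are $(32/K)$-optimal.*

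*(ii) In every case, the limits $y^\infty:=\lim y^k/k$ and $X^\infty:=\lim X^k/k$ exist. They are the projections of $b$ onto $\{y:\mathcal A^*y\preceq0\}$ and of $-C$ onto $\{X\succeq0:\mathcal AX=0\}$, respectively.*

*(iii) The first $K$ iterations use*

$$O\big((1+r)K\ell^{5/2}\big)\ \text{ products},\qquad\text{where } r:=\max_{k\le K}\nu\big(-G(\bar y_{I_k})\big).$$

*They use $\tilde O\big(K(1+r)(m+n(1+r))\big)$ further operations and $\tilde O(m+n(1+r))$ working memory.*

*(iv) If a KKT point exists, then for every $\eta\in(0,1]$ the number of products is also*

$$O\Big(\big((1+r(\eta))K+\eta^{-4}\big)\ell^{5/2}\Big).$$

By (ii), $b^Ty^\infty=\|y^\infty\|^2$ and $\langle C,X^\infty\rangle=-\|X^\infty\|_F^2$. Thus $y^\infty$ is a Farkas certificate of primal infeasibility whenever such a certificate exists. The same holds for $X^\infty$ and dual infeasibility.

The number $r$ in (iii) counts violated dual directions, and the algorithm does not need to know it. It is at most the largest number of positive eigenvalues of a window average of the matrices $X^{i-1}-G(y^i)$ that (1) would project. Any number of eigenvalues of the slack may be zero or barely positive. Sometimes $r$ is known in advance. For example, $r\le s$ if the constraints involve only the first $s$ rows and columns of $X$ and the remaining principal block of $C$ is positive semidefinite, however ill-conditioned it is. The memory bound excludes the averaged primal output, which is produced as a stream of low-rank terms.

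Part (iv) does not refer to the trajectory. By compactness, for all small $\eta$ the number $r(\eta)$ is at most the largest nullity of an optimal dual slack. If the dual solution is unique and strictly complementary to $X^\star$, this nullity is $\operatorname{rank}X^\star$. The conditioning of the solution then enters only through the additive term $\eta^{-4}$.

Section 3 develops the convergence theory that we need, and Section 4 proves Theorem 2.1. Section 5 presents the eigensolver and a matching lower bound.

## 3 The asymptotic behaviour of ADMM under cumulative accuracy

In this section we ignore how $X^k$ is computed. Let $X^0=0$ and $u^0=0$, let the matrices $X^k\succeq0$ be arbitrary, and define $y^k,u^k$ by lines 3 and 7. Put

$$G^k:=G(y^k),\qquad S^k:=X^k-X^{k-1}+G^k .$$

The projection in (1) is exact if and only if $S^k\succeq0$ and $\langle S^k,X^k\rangle=0$. We relax these conditions as follows.

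**Definition 3.1.** The sequence $(X^k)$ is *cumulatively accurate* with budget $0=\theta_0\le\theta_1\le\cdots$ if there are matrices $0\preceq N^k\preceq\theta_kI$ with $N^kX^k=0$ such that

$$\langle S^k,X^k\rangle\le0\quad\text{for all }k\ge1, \tag{C1}$$

$$\sum_{a<i\le k}S^i\succeq-N^a-(\theta_k-\theta_a)I\quad\text{whenever $a\le k$ and $a$ is zero or a power of two.} \tag{C2}$$

For $a=0$, condition (C2) reads $\sum_{i\le k}S^i\succeq-\theta_kI$. Negative eigenvalues of one slack may therefore be offset by positive eigenvalues of others.

Let $\mathcal D:=\mathrm{Id}-\mathcal A^*\mathcal A\succeq0$. For pairs $\phi=(X,u)$, define the seminorm $|\phi|^2:=\langle X,\mathcal DX\rangle+\|u\|^2$. Write $\phi^k:=(X^k,u^k)$.

**Lemma 3.2.** *Assume (C1). For any $\phi=(X,y)$, with $g:=b-\mathcal AX$,*

$$
|\phi^k-\phi|^2-|\phi^{k-1}-\phi|^2+|\Delta\phi^k|^2\le-2\langle S^k,X\rangle-2\langle G(y),X^k-X\rangle+2\langle u^k-y,g\rangle. \tag{3}
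$$

*Proof.* Since $y^k=u^k+\mathcal A\Delta X^k$, we have $S^k-G(y)=\mathcal D\Delta X^k-\mathcal A^*(u^k-y)$. Also $\mathcal A(X^k-X)=g-\Delta u^k$. Therefore

$$
\langle S^k-G(y),X^k-X\rangle+\langle u^k-y,g\rangle=\langle\mathcal D\Delta X^k,X^k-X\rangle+\langle\Delta u^k,u^k-y\rangle .
$$

Twice the right side equals the left side of (3). Now apply (C1). ∎

**Theorem 3.3.** *If $(X^k)$ is cumulatively accurate with $\theta_k\le2L_k$, then statement (i) of Theorem 2.1 holds.*

*Proof. Part 1: Boundedness.* Sum (3) with $\phi=\phi^\star:=(X^\star,y^\star)$. Using $|\phi^\star|\le D$ and (C2), we get

$$
|\phi^K-\phi^\star|^2+\sum_{k\le K}\Big(|\Delta\phi^k|^2+2\langle G(y^\star),X^k\rangle\Big)\le D^2-2\Big\langle\sum_{k\le K}S^k,X^\star\Big\rangle\le D^2+4DL_K. \tag{4}
$$

Every term on the left is nonnegative. We have $\|y^1\|=\|b\|\le\operatorname{tr}X^\star$, and $y^k=u^{k-1}+\Delta u^{k-1}$ for $k\ge2$. Applying (4) at time $k-1$ gives $\|y^k-y^\star\|^2\le2D^2+8DL_K$ for $2\le k\le K$. Hence

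$$L_K\le D+\sqrt{2D^2+8DL_K},$$

which implies $L_K\le(5+\sqrt{26})D\le11D$. The right side of (4) is thus at most $45D^2$. Since $\mathcal A(X^k-X^\star)=-\Delta u^k$, we also have $\|X^k-X^\star\|_F^2\le|\phi^k-\phi^\star|^2+\|\Delta u^k\|^2$. Altogether,

$$
L_k\le11D,\qquad\theta_k\le22D,\qquad\|u^k\|\le8D,\qquad\|X^k\|_F\le8D,\qquad\sum_{k\ge1}|\Delta\phi^k|^2\le45D^2. \tag{5}
$$

*Part 2: The rate.* Let $\bar X,\bar y$ be the averages over $1,\dots,K$. Then $b-\mathcal A\bar X=u^K/K$ has norm at most $8D/K$. By (4) and (5),

$$
|\langle C,\bar X\rangle-p^\star|=\big|\langle G(y^\star),\bar X\rangle-\langle y^\star,u^K\rangle/K\big|\le31D^2/K .
$$

On the dual side, $KG(\bar y)=\sum_{k\le K}S^k-X^K\succeq-30DI$. Take the inner product with $X^\star$ and note that $\langle G(y),X^\star\rangle=p^\star-b^Ty$. Using the first inequality of (4) for the upper bound, we obtain

$$
-30D^2\le\sum_{k\le K}(p^\star-b^Ty^k)\le D^2/2. \tag{6}
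$$

Both averages are therefore $(32/K)$-optimal.

*Part 3: Convergence of the iterates.* By (5), $\Delta u^k\to0$, so $\mathcal AX^k\to b$ and $y^k-u^{k-1}\to0$. Moreover,

$$\|\Delta X^k\|_F^2\le|\Delta\phi^k|^2+\|\Delta u^k-\Delta u^{k-1}\|^2\to0.$$

The budgets increase to a finite limit $\theta_\infty$.

Let $a\to\infty$ along a subsequence of the powers of two on which $(X^a,u^a,N^a)\to(\hat X,\hat y,\hat N)$. Then $\hat X\succeq0$, $\mathcal A\hat X=b$ and $\hat N\hat X=0$. For every fixed $i\ge1$, we have $X^{a+i}\to\hat X$ and $S^{a+i}\to G(\hat y)$. Taking $k=a+w$ in (C2) gives $wG(\hat y)\succeq-\hat N$ for every $w\ge1$, so $G(\hat y)\succeq0$. Condition (C1) gives $\langle G(\hat y),\hat X\rangle\le0$. Thus $\hat\phi:=(\hat X,\hat y)$ is a KKT point.

Summing (3) from $a+1$ with $\phi=\hat\phi$ and using (C2),

$$
\sup_{k\ge a}|\phi^k-\hat\phi|^2\le|\phi^a-\hat\phi|^2+2\langle N^a,\hat X\rangle+2(\theta_\infty-\theta_a)\operatorname{tr}\hat X\longrightarrow0 .
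$$

Together with $\mathcal AX^k\to\mathcal A\hat X$, this shows that $(X^k,y^k)\to(\hat X,\hat y)$. ∎

On infeasible problems, the norms of the matrices to be projected can grow linearly. The next result lets the budget grow almost as fast.

**Theorem 3.4.** *If $(X^k)$ is cumulatively accurate with $\theta_k\le2\tau_k$, then statement (ii) of Theorem 2.1 holds.*

*Proof.* See Appendix A. ∎

## 4 Proof of Theorem 2.1

We use the following facts about line 5, proved in Proposition 5.1. Put $M^k:=B^k-\delta_kI$ and $p_k:=\nu(B^k)$. The output always has the Rayleigh–Ritz form

$$W^k=V\,\Pi(V^TM^kV)\,V^T,\qquad V^TV=I. \tag{7}$$

If $-\Lambda I\preceq B^k\preceq\Gamma I$, then, except with the prescribed failure probability,

$$V\text{ has at most }p_k\text{ columns},\qquad W^k\succeq M^k-\mu_kI. \tag{8}$$

By induction, (2) and (7) give $-|I_k|L_kI\preceq B^k\preceq kL_kI$ and $0\preceq W^k\preceq kL_kI$. The spectral bounds in line 5 are therefore always valid. Each call uses fresh randomness, so a union bound shows that (8) holds for all $k$ with probability at least $1-\beta$. We work on this event from now on.

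The *chain* of $k$ is the sequence $k,k',k'',\dots,0$. For example, the chain of $13$ is $13,12,8,4,2,1,0$.

**Lemma 4.1.**

*(a) If $2^j$ divides $a$ and $a\le k<a+2^j$, then $a$ lies on the chain of $k$. In particular, $k'$ lies on the chain of $k-1$.*

*(b) The chain of $k$ contains every power of two up to $k$, and has at most $2\log_2(2k)$ nonzero elements.*

*(c) $d_k\le\theta_k$.*

*Proof.* Let $2^e\le k<2^{e+1}$. The chain deletes the nonzero binary digits of $k$, starting from the lowest, until it reaches $2^e$. It then continues through $2^{e-1},\dots,1,0$. This proves (b) and the first claim of (a). The second claim of (a) follows because $2^{j_k}$ divides $k'$.

Along a chain, the exponent $j_a$ takes each positive value at most twice and the value zero at most three times. The shifts $\delta_a$ along the chain of $k$ therefore sum to at most $\tau_k(1+\pi^2/3)/5<\tau_k$. The tolerances $\mu_a$ sum to at most $\sum_{i\le k}\mu_i$. This proves (c). ∎

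The next proposition is the central step. Its proof does not use the rule that generates $y^k$.

**Proposition 4.2.** *The iterates of Algorithm 1 are cumulatively accurate with budget $(\theta_k)$.*

*Proof.* Define $U^k:=W^k+d_kI\succeq0$. By (8) and the recursion for $d_k$,

$$U^k\succeq M^k+(d_{k'}+\delta_k)I=U^{k'}-\sum_{i\in I_k}G^i. \tag{9}$$

Iterating this inequality gives

$$U^k\succeq U^a-\sum_{a<i\le k}G^i\qquad\text{for every $a$ on the chain of $k$.} \tag{10}$$

Line 6 says that $X^k=\Pi(U^k-\theta_kI)$. Set

$$N^k:=\Pi(\theta_kI-U^k)=X^k+\theta_kI-U^k.$$

Then $0\preceq N^k\preceq\theta_kI$ and $N^kX^k=0$. For $a$ on the chain of $k$, (10) yields

$$
\sum_{a<i\le k}S^i\succeq X^k-X^a+U^a-U^k=N^k-N^a-(\theta_k-\theta_a)I .
$$

By Lemma 4.1(b), this proves (C2).

To prove (C1), recall that $k'$ lies on the chain of $k-1$. The equality in (9), followed by (10), gives

$$
M^k+(d_{k'}+\delta_k)I\preceq U^{k-1}-G^k\preceq X^{k-1}+\theta_{k-1}I-G^k .
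$$

Hence $S^k\preceq X^k-M^k+(\theta_{k-1}-d_{k'}-\delta_k)I$.

Let $(\lambda_i,v_i)$ be the Ritz pairs in (7), so that $v_i^TM^kv_i=\lambda_i$. With $s:=\theta_k-d_k\ge0$, we have $X^k=\sum_i\max(\lambda_i-s,0)\,v_iv_i^T$. It follows that $\langle X^k-M^k,X^k\rangle=-s\operatorname{tr}X^k$. Therefore, by (2),

$$
\langle S^k,X^k\rangle\le(\theta_{k-1}-d_{k'}-\delta_k-s)\operatorname{tr}X^k=(\theta_{k-1}-\theta_k+\mu_k)\operatorname{tr}X^k\le0 . \qquad ∎
$$

Statements (i) and (ii) now follow from (2) and Theorems 3.3 and 3.4. It remains to count products.

*Proof of (iii).* Let $q_k$ be the polynomial degree that Algorithm 2 uses at iteration $k$. This iteration makes $O((1+p_k)q_k)$ products, including those that evaluate $\mathcal AX^k$. The parameters satisfy

$$\Lambda/\delta_k\le5\cdot2^{j_k}(1+j_k)^2\log_2(2k),\qquad \Gamma/\mu_k\le k^2(k+1)\log_2(2k).$$

Thus $q_k=O\big(2^{j_k/2}(1+j_k)\ell^{3/2}\big)$ for $k\le K$. Since $2^{j_k}$ divides $k$, at most $K2^{-j}$ indices $k\le K$ have $j_k=j$. Consequently,

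$$
\sum_{k\le K}q_k=O\Big(K\ell^{3/2}\sum_{j\ge0}(1+j)2^{-j/2}\Big)=O(K\ell^{3/2}). \tag{11}
$$

Put $r_k:=\nu(-G(\bar y_{I_k}))$ and $p_0:=0$. The function $\nu$ is subadditive, and $\operatorname{rank}W^{k'}\le p_{k'}$ by (8). Line 4 therefore gives

$$p_k\le p_{k'}+r_k. \tag{12}$$

By Lemma 4.1(b), $p_k\le2\ell r$. Together with (11), this proves the bound on products.

Applying $W^{k'}$ to a vector, orthogonalizing a vector, or accumulating one term of $\mathcal AX^k$ costs $O(m+n(1+\ell r))$ operations. The Rayleigh–Ritz step costs $O(np_k^2)$. This gives the operation count. By Lemma 4.1(a), it suffices to store $W^a$, $d_a$ and $\sum_{i\le a}y^i$ for $a$ on the current chain, which gives the memory bound. ∎

*Proof of (iv).* Let $w$ be the smallest power of two with $w\ge41/\eta$. Split the positive integers into *blocks* $J=\{a+1,\dots,a+w\}$, where $w$ divides $a$. By (5), $0\preceq W^k\preceq U^k\preceq30DI$. Since $a$ lies on the chain of $a+w-1$, (10) gives

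$$\sum_{i\in J}G^i\succeq-U^{a+w-1}+G^{a+w}\succeq-41DI.$$

By (6), $|b^T\bar y_J-p^\star|\le31D^2/w$. Hence $\bar y_J\in\mathcal Y_\eta$ for every block.

Call $k$ *long* if $|I_k|\ge w$, and *short* otherwise. The long indices are $2w,3w,4w,\dots$. The window of a long index is a union of blocks, so $\bar y_{I_k}\in\mathcal Y_\eta$ by convexity. Since $B^k\preceq30DI-|I_k|G(\bar y_{I_k})$ and $30/|I_k|\le\eta$, we get

$$p_k\le r(\eta)\qquad\text{for every long }k. \tag{13}$$

The window of a short index $k$ lies within one block $J$. Put $e_J:=\sum_{i,i+1\in J}\|y^{i+1}-y^i\|^2$. The Cauchy–Schwarz inequality gives

$$\|G(\bar y_{I_k})-G(\bar y_J)\|_F^2\le\|\bar y_{I_k}-\bar y_J\|^2\le we_J.$$

All but at most $r(\eta)$ eigenvalues of $G(\bar y_J)$ exceed $\eta D$. The Hoffman–Wielandt inequality thus yields

$$r_k\le r(\eta)+we_J/(\eta D)^2. \tag{14}$$

Follow the chain of a short index $k\in J$, with $k\le K$, until it reaches a long index or zero. By Lemma 4.1(a), the short indices encountered all lie in $J$, unless $J$ is the second block, in which case some lie in the first. Let $\hat e_J:=e_J$, except that for the second block we also add the value for the first. Then (12)–(14) give

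$$p_k\le2\ell\big(r(\eta)+w\hat e_J/(\eta D)^2\big).$$

As in (11), the degrees $q_k$ of the short indices $k\le K$ in one block sum to $O(w\ell^{3/2})$.

Finally, $y^{i+1}-y^i=2\Delta u^i-\Delta u^{i-1}$, with the convention $\Delta u^0:=b$. So (5) gives $\sum_J\hat e_J=O(D^2)$. Combining these bounds,

$$\sum_{k\le K}(1+p_k)q_k=O\Big(\big((1+r(\eta))K+w^2\eta^{-2}\big)\ell^{5/2}\Big).$$

Since $w<82/\eta$, the proof of Theorem 2.1 is complete. ∎

## 5 Krylov-subspace methods for amortized ADMM

### 5.1 The eigensolver and its error analysis

We now show how to compute $\Pi(B-\delta I)$. The block size is allowed to reach $\nu(B)$, while only the eigenvalues of $B$ above $\delta$ contribute to the projection. This margin of $\delta$ takes the place of a spectral gap. Below, $T_q$ is the Chebyshev polynomial of degree $q$.

> **Algorithm 2: Shifted projection**
>
> 1. **given** $B\in\mathbb S^n$ with $-\Lambda I\preceq B\preceq\Gamma I$, a shift $0<\delta\le\Lambda\le\Gamma$, a tolerance $0<\mu\le\Gamma$, and a failure probability $\beta_0\in(0,1)$
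> 2. set $\xi=\beta_0/(4n)$ and $q=\big\lceil\sqrt{\Lambda/\delta}\,\log_2\big(64n^2\Gamma^2/(\xi^4\mu^2)\big)\big\rceil$
> 3. let $F=T_q(I+2B/\Lambda)$, kept as an operator, and let $V$ be the empty $n\times0$ matrix
> 4. **loop**
> 5. $\quad$ draw a standard Gaussian vector $\omega$ and compute $z=(I-VV^T)F\omega$
> 6. $\quad$ **if** $\|z\|\le n/\xi^3$ **then** exit the loop, **else** append $z/\|z\|$ to $V$
> 7. **return** $W=V\,\Pi\big(V^T(B-\delta I)V\big)V^T$

**Proposition 5.1.** *Let $p=\nu(B)$ and $M=B-\delta I$. With probability at least $1-\beta_0$, Algorithm 2 ends with at most $p$ columns in $V$, multiplies at most $(p+1)q+p$ vectors by $B$, and returns $W$ with $\|W-\Pi(M)\|_F\le\mu$. In particular, $W\succeq M-\mu I$.*

*Proof. Part 1: The number of columns.* The claim is trivial if $p=n$, so let $p<n$. Draw the first $p+1$ Gaussian vectors in advance, as the columns of $\Omega$. Let $\Omega_1$ hold their coordinates in the positive eigenspace of $B$, and $\Omega_2$ their remaining coordinates.

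Let $h\in\mathbb R^{p+1}$ be a unit null vector of $\Omega_1$, with a random sign. It is uniform on the sphere and independent of $\Omega_2$. Since $|T_q|\le1$ on $[-1,1]$, we have $\|F\Omega h\|\le\|\Omega_2h\|$. If the first $p$ vectors have been appended, then the next $z$ satisfies $h_{p+1}z=(I-VV^T)F\Omega h$. Hence

$$\|z\|\le\|\Omega_2h\|/|h_{p+1}|.$$

A standard Gaussian vector of dimension at most $n$ has norm above $\sqrt n/\xi$ with probability at most $\xi^2$. A standard Gaussian scalar has modulus below $\xi$ with probability at most $\xi$. Now $\Omega_2h$ is standard Gaussian, and $h$ is distributed as a normalized Gaussian vector. Except with probability $3\xi$, we thus have $\|\Omega_2h\|\le\sqrt n/\xi$ and $|h_{p+1}|\ge\xi^2/\sqrt n$, so the loop stops. Each draw costs $q$ multiplications by $B$, and line 7 costs at most $p$ more.

*Part 2: The stopping test.* Condition on the earlier draws and put $R=(I-VV^T)F$. Then $\|R\omega\|\ge\|R\|_2|g|$ for a standard Gaussian scalar $g$. A test therefore passes while $\|R\|_2>n/\xi^4$ with probability at most $\xi$. At most $n$ tests have $R\ne0$. Except with probability $n\xi$, the final projector $P=VV^T$ satisfies $\|(I-P)F\|_2\le n/\xi^4$. The total failure probability is at most $(n+3)\xi\le\beta_0$.

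*Part 3: Accuracy.* Let $E$ be the projector onto the positive eigenspace of $M$. On this space, the eigenvalues of $F$ are at least

$$T_q(1+2\delta/\Lambda)\ge\tfrac12\big(1+2\sqrt{\delta/\Lambda}\big)^q\ge2^{\,q\sqrt{\delta/\Lambda}-1}.$$

By the choice of $q$, it follows that $\|(I-P)E\|_2\le\zeta:=\mu^2/(32n\Gamma^2)\le1$. Writing $M_+=\Pi(M)$, we obtain $\|PM_+P-M_+\|_F\le2\zeta\|M\|_F$.

The matrix $W$ is the point nearest to $M$ in the cone $\{VYV^T:Y\succeq0\}$, and this cone contains $PM_+P$. Hence $\|W-M\|_F\le\|M_+-M\|_F+2\zeta\|M\|_F$. Since $W\succeq0$, the projection inequality for $M_+$ gives

$$
\|W-M_+\|_F^2\le\|W-M\|_F^2-\|M_+-M\|_F^2\le8\zeta\|M\|_F^2\le32\zeta n\Gamma^2=\mu^2 . \qquad ∎
$$

This bound covers the whole projection error, including the contribution of missed eigenvalues.

### 5.2 When is a single block product enough?

One warm-started block step per iteration is reported to work well in [1], and also for the deflation scheme of [23]. Cumulative accuracy yields a rigorous result of this kind. It requires that the complement of the warm-start subspace contain no positive direction, which is the analogue of neglecting missed eigenvalues in [1].

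Fix $p<n$ and an orthonormal $V^0\in\mathbb R^{n\times p}$. Write $Q^k:=I-V^k(V^k)^T$ and $A^k:=X^{k-1}-G^k$. Replace the middle step of (1) by

$$\hat A^k=A^k-Q^{k-1}(A^k+L_kI)Q^{k-1},\qquad X^k=\Pi(\hat A^k), \tag{15}$$

and let $V^k$ consist of $p$ leading orthonormal eigenvectors of $\hat A^k$. The matrix $\hat A^k+L_kI$ has rank at most $2p$ and is determined by $V^{k-1}$ and $A^kV^{k-1}$. So (15) needs one block product and an eigenproblem of order at most $2p$.

**Proposition 5.2.** *If $Q^{k-1}A^kQ^{k-1}\preceq0$ for all $k$, then iteration (15) satisfies statement (i) of Theorem 2.1.*

*Proof.* Write $Q=Q^{k-1}$. We have $S^k=(X^k-\hat A^k)-Q(A^k+L_kI)Q$. The first term is orthogonal to $X^k$, and $A^k+L_kI\succeq0$. This gives (C1).

Since $Q\hat A^kQ=-L_kQ$, the Courant–Fischer theorem shows that the $n-p$ smallest eigenvalues of $\hat A^k$ are at most $-L_k$. Thus $X^k-\hat A^k\succeq L_kQ^k$ and $Q^kX^k=0$. Set $\theta_0=0$, $\theta_k=L_k$ for $k\geq 1$, and $N^k=\theta_kQ^k$. By the hypothesis,

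$$S^k\succeq L_k(Q^k-Q^{k-1})\succeq N^k-N^{k-1}-(\theta_k-\theta_{k-1})I.$$

Summing gives (C2), and Theorem 3.3 applies. ∎

Thus, as long as no positive direction is missed, (15) needs neither a spectral gap nor a residual tolerance. Algorithm 1 does not need this hypothesis.

### 5.3 A matching lower bound

Theorem 2.1 gives $\tilde O(1/\epsilon)$ products when $r$ is bounded. This dependence on $\epsilon$ is optimal up to logarithmic factors.

We use a result of Dereziński, Epperly and Meyer [24, Theorem 2.8]. Let $\chi$ be large, and let $N$ be a sufficiently large constant multiple of $\chi^8$. Consider a randomized algorithm that, for every $b$ and every $R\in\mathbb S^N$ of condition number at most $\chi$, finds $x$ with $\|Rx-b\|\le\|b\|/2$ with probability at least $1-1/(10\log N)$. Their result states that it must multiply $\Omega(\chi)$ vectors by $R$.

**Proposition 5.3.** *Consider the problems $(\mathcal P)$ that have a KKT point and for which every $G(y)$ has at most one negative eigenvalue. Suppose that an algorithm accesses $C$ and $\mathcal A$ only through products, and returns an $\epsilon$-optimal $X$ with probability at least $1-1/n$ on this class. Then it needs $\Omega(1/\epsilon)$ products on some instance with $n$ polynomial in $1/\epsilon$.*

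*Proof.* Take $R$ and $b$ as above, with $\|b\|=1$. With probability at least $1-1/N$, $O(\log N)$ steps of the randomized power method estimate $\|R\|_2$ within a factor of two. After rescaling, $\|R\|_2\le1$ and $\|R^{-1}\|_2\le2\chi$. Let $n=N+1$, $C=0$, $\kappa=1$ and

$$
\mathcal A\begin{bmatrix}Y&x\\x^T&t\end{bmatrix}:=Rx,\qquad\text{so that}\qquad G(y)=-\frac12\begin{bmatrix}0&Ry\\(Ry)^T&0\end{bmatrix}.
$$

Every $G(y)$ has at most one negative eigenvalue, and each product costs one multiplication by $R$.

Put $x^\star=R^{-1}b$, $s=\|x^\star\|$ and $v=(x^\star/\sqrt s,\sqrt s)$. Then $(vv^T,0)$ is a KKT point with $D=1+2s\le5\chi$. For $\epsilon=1/(10\chi)$, an $\epsilon$-optimal $X$ yields $x$ with $\|Rx-b\|\le1/2$. The total failure probability is at most $2/N\le1/(10\log N)$. The number of products is therefore $\Omega(\chi)-O(\log\chi)=\Omega(1/\epsilon)$. ∎

## 6 Conclusions

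ADMM for semidefinite programming retains its convergence, its ergodic rate and its ability to detect infeasibility when the projections are accurate only cumulatively. Dyadic checkpoints provide this accuracy with $\tilde O(1+r)$ matrix-vector products per iteration on average, with no dependence on spectral gaps. The resulting complexity is optimal in $\epsilon$ up to logarithmic factors.

The result has limitations. The iterates differ from those of exact ADMM, and the rate constant involves $\operatorname{tr}X^\star$ and $\|C\|_2$. There is no saving when $r$ is comparable to $n$. We have not shown that the linear dependence on $r$, or the term $\eta^{-4}$, is optimal. Finally, the analysis assumes exact arithmetic, and we report no experiments; a numerically stable implementation remains to be developed.

## Appendix A. Convergence of the normalized iterates

We prove Theorem 3.4. Constants in this appendix may depend on the problem and on the comparison point. Define the closed convex set

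$$\mathcal R:=\operatorname{cl}\{S-G(y):S\succeq0,\ y\in\mathbb R^m\}\times\operatorname{cl}\{b-\mathcal AX:X\succeq0\}.$$

It has the form $(-C,b)-\mathcal K$, where $\mathcal K$ is a closed convex cone with polar

$$\mathcal K^\circ=\{X\succeq0:\mathcal AX=0\}\times\{y:\mathcal A^*y\preceq0\}.$$

By Moreau's decomposition, the unique element of minimum Euclidean norm in $\mathcal R$ is the projection $v$ of $(-C,b)$ onto $\mathcal K^\circ$. We show that $\phi^k/k\to v$.

Fix $X\succeq0$, $S\succeq0$ and $y$. Put

$$\phi=(X,y),\qquad H=S-G(y),\qquad g=b-\mathcal AX,\qquad\gamma=\|(H,g)\|,\qquad m_K=\max_{k\le K}\|\phi^k\|.$$

Line 3 gives $\|y^k\|\le\|b\|+2m_k$, so $\theta_K=O(1+m_K)$. Since $\langle S,X^k\rangle\ge0$,

$$-\langle G(y),X^k\rangle+\langle u^k,g\rangle\le\langle H,X^k\rangle+\langle g,u^k\rangle\le\gamma m_k.$$

Summing (3) and using (C2) with $a=0$, we find a constant $c_1$ such that

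$$|\phi^K-\phi|^2+\|\Delta u^K\|^2\le E_K:=c_1(K+m_K)+2\gamma\sum_{k\le K}m_k .$$

The Euclidean norm satisfies $\|\phi^K-\phi\|^2=|\phi^K-\phi|^2+\|\Delta u^K-g\|^2$. As $E_K$ is nondecreasing, it follows that $m_K\le\|\phi\|+\|g\|+\sqrt{E_K}$. Hence, for some constant $c_2$,

$$m_K^2\le c_2(K+m_K)+2\gamma\sum_{k\le K}m_k. \tag{16}$$

Bounding the sum by $Km_K$ shows that $\rho:=\limsup m_K/K$ is finite. Dividing (16) by $K^2$ and taking upper limits then gives $\rho^2\le\gamma\rho$, so $\rho\le\gamma$. The infimum of $\gamma$ over all choices of $X,S,y$ is $\|v\|$. Thus $\rho\le\|v\|$.

In particular $L_k=O(k)$, so $\tau_k=o(k)$ and $\theta_k=o(k)$. With $\bar X,\bar y$ denoting averages over $1,\dots,K$,

$$
\frac{X^K+\theta_KI}{K}=\frac1K\Big(\sum_{k\le K}S^k+\theta_KI\Big)-G(\bar y),\qquad\frac{u^K}{K}=b-\mathcal A\bar X .
$$

By (C2), this pair belongs to $\mathcal R$. Every cluster point of the bounded sequence $\phi^K/K$ therefore lies in $\mathcal R$ and has norm at most $\|v\|$, so it equals $v$. Finally, $y^k=2u^{k-1}-u^{k-2}$ for $k\ge2$, so $y^k/k$ has the same limit as $u^k/k$. ∎

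## References

1. N. Rontsis, P. Goulart, Y. Nakatsukasa. Efficient semidefinite programming with approximate ADMM. *J. Optim. Theory Appl.* 192, 2022. arXiv:1912.02767.
2. P. Goulart, Y. Nakatsukasa, N. Rontsis. Accuracy of approximate projection to the semidefinite cone. *Linear Algebra Appl.* 594, 2020.
3. Z. Wen, D. Goldfarb, W. Yin. Alternating direction augmented Lagrangian methods for semidefinite programming. *Math. Program. Comput.* 2, 2010.
4. J. Eckstein, D. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55, 1992.
5. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
6. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
7. Y. Li, H. Liu, Z. Wen, Y. Yuan. Low-rank matrix optimization using polynomial-filtered subspace extraction. arXiv:1904.10585.
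8. M. Souto, J. D. Garcia, A. Veiga. Exploiting low-rank structure in semidefinite programming by approximate operator splitting. arXiv:1810.05231.
9. D. Garber, A. Kaplan. Low-rank extragradient methods for scalable semidefinite optimization. arXiv:2402.09081.
10. K. Prakhya, Z. Wang. Inexact PDHG for large-scale semidefinite programming. arXiv:2610.37998.
11. A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. *SIAM J. Math. Data Sci.* 3, 2021.
12. S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026.
13. L. Ding, B. Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. *SIAM J. Optim.* 33, 2023.
14. Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.
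15. S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
16. E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
17. P. Fenwick. A new data structure for cumulative frequency tables. *Softw. Pract. Exp.* 24, 1994.
18. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
19. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
20. B. He, X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* 50, 2012.
21. A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9, 1971.
22. G. Banjac, P. Goulart, B. Stellato, S. Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. *J. Optim. Theory Appl.* 183, 2019.
23. H. Sun, S. Kang, H. Yang. Spectral deflation for factorization-free matrix filtering in Muon and semidefinite programming. arXiv:2609.21102.
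24. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
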